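# Sharp Monotonicity Bounds for Speed Scaling and Load Balancing with Three or More Servers

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the joint control of speeds and routing in a network of $M$ exponential servers with Poisson arrivals, effort costs, routing costs, and convex holding costs of subgeometric growth. For $M=2$, Lim and Tang proved three inequalities that make optimal speeds monotone and optimal routing a threshold policy, and they left larger $M$ open. For discounted cost and every $M$, we show that the marginal cost of the $k$th demand at a server lies between its values $Y^0(k)$ and $Y^\lambda(k)$ in two isolated queues, one without arrivals and one fed at the total arrival rate $\lambda$. For each $M\ge3$ we find the best possible constant in all three inequalities, over all networks with total arrival rate $\lambda$ that contain a given server. In particular, convexity in that server's queue and the threshold inequality hold in every such network if and only if $Y^\lambda(k)\le Y^0(k+1)$ for all $k$. The results extend to average cost if the server's top speed exceeds $\lambda$ and a single demand has positive holding cost. We evaluate the criterion for linear, quadratic and power-law costs. Finally, if all $M\ge3$ servers have holding cost $k$ and effort cost $x^2/2$ on $[0,\infty)$, we prove both properties for average cost whenever $\lambda\le 1/(10(M+1))$.**

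## I. Introduction

A congested server can be relieved by running it faster or by sending its demands elsewhere. The first option costs energy and the second costs bandwidth. One expects an optimal controller to use more of both as the queue grows. Such monotonicity matters in practice, because it lets a routing policy be described by thresholds and narrows the search in approximate dynamic programming.

Our starting point is the model of interconnected datacenters of Lim and Tang [1]. For two servers with convex holding costs, their Theorem 4 shows that the optimal cost is convex in each queue, is supermodular, and satisfies an inequality that yields threshold routing. They pose the case of general $M$ as an open problem.

Their proof belongs to a line of work in which inequalities are propagated through value iteration. It includes Hajek's theorem for two stations [2] and the theorem of Weber and Stidham for cycles of queues [3], and is surveyed in [4]. For a single queue, George and Harrison [5] characterize the optimal speeds, and Wierman, Andrew and Tang [6] bound them for power-law effort costs. Kumar, Lewis and Topaloglu [7] show that speed remains monotone in the queue size under exogenous Markov-modulated arrivals. For many parallel queues, shortest-queue routing is optimal under symmetry assumptions [8]. With heterogeneous facilities and admission control, the states visited by a socially optimal policy lie among those visited by the selfish policy [9]. More recently, a threshold theorem was proved for one fast and two identical slow servers sharing a queue [10], and static policies were shown to be within a network-independent factor of optimal for speed scaling with power-law effort costs [11]. These results do not say when the theorem of [1] holds for $M\ge3$.

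We answer this question server by server, by computing the exact worst case of each of the three inequalities over all networks in which the server may be placed. This gives a positive theorem for every $M$ and arbitrary routing costs, under a condition that involves only single-queue problems. It also shows that no weaker condition on the server and the total arrival rate suffices. We take the value iteration framework from [1]–[4] and the single-queue equation for marginal costs from [5]. Our lower bound on marginal costs is close in spirit to the comparison in [9].

Section II describes the model, and Section III gives the optimality equations and a comparison lemma. We bound the marginal costs in Section IV-A, show that the bounds are tight in Section IV-B, and deduce the main result, Theorem 3, in Section IV-C. Section V evaluates the resulting criterion. Section VI treats networks in which all servers have linear holding cost and quadratic effort cost, and Section VII concludes.

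## II. Model formulation

There are $M$ servers, each with a router and an unbounded queue. The state is $\mathbf n\in\mathcal N=(\mathbb Z^+)^M$, and $|\mathbf n|=\sum_i n_i$. Demands reach the routers in independent Poisson streams with rates $\lambda_r\ge0$, and $\lambda=\sum_r\lambda_r$. Workloads are independent and exponential with mean 1.

Router $r$ assigns each demand to a server $j$ at cost $d_{rj}\in[0,\infty]$, where $d_{rr}=0$ and an infinite cost means that there is no link. Under the strict triangle inequality, the model of [1] reduces to this one [1, Section IV-B]. The traffic that can reach server $i$ is
$$\Lambda_i=\sum_{r:\,d_{ri}<\infty}\lambda_r\le\lambda .$$

Server $i$ chooses its speed from a closed set $A_i\subset[0,\infty)$ that contains 0 and has top speed $\bar\mu_i=\sup A_i>0$. Its effort cost $c_i$ is continuous and non-decreasing on $A_i$, with $c_i(0)=0$. We allow $\bar\mu_i=\infty$ provided that $c_i(x)/x\to\infty$. As in [5], let
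$$\phi_i(y)=\max_{x\in A_i}\,[xy-c_i(x)],$$
and let $\psi_i(y)$ be the smallest maximizer. Both functions are non-decreasing. Moreover $\phi_i$ is convex, $\phi_i(0)=0$, and the slope of $\phi_i$ increases to $\bar\mu_i$.

A function on $\mathcal N$ is *subgeometric* if it is $O(\rho^{|\mathbf n|})$ for every $\rho>1$. Each holding cost $h_i$ is non-decreasing, convex, subgeometric and not identically zero, with $h_i(0)=0$. Costs are discounted at rate $\beta>0$, and $\beta=0$ stands for the long-run average criterion.

We write $D_if(\mathbf n)=f(\mathbf n)-f((\mathbf n-\mathbf e_i)^+)$, which is zero when $n_i=0$. For functions of one variable we write $\Delta$ for this difference.

## III. Optimality Condition

### A. The Network

For $\beta>0$, let $u^\beta$ be the minimal expected discounted cost. The Bellman equation is
$$\beta u(\mathbf n)=\sum_i\big[h_i(n_i)-\phi_i(D_iu(\mathbf n))\big]+\sum_r\lambda_r\min_j\big[d_{rj}+D_ju(\mathbf n+\mathbf e_j)\big].\tag{1}$$
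If all top speeds are finite, put $\tau=\lambda+\sum_i\bar\mu_i$. Then (1) reads $u=\mathcal Tu$, where
$$
\begin{aligned}
(\beta+\tau)\,\mathcal Tu(\mathbf n)&=\sum_i\big[h_i(n_i)+S_iu(\mathbf n)\big]+\sum_r\lambda_rR_ru(\mathbf n),\\
S_iu(\mathbf n)&=\min_{x\in A_i}\big[c_i(x)+x\,u((\mathbf n-\mathbf e_i)^+)+(\bar\mu_i-x)\,u(\mathbf n)\big],\\
R_ru(\mathbf n)&=\min_j\big[d_{rj}+u(\mathbf n+\mathbf e_j)\big].
\end{aligned}
$$
For $n_i\ge1$ we have
$$D_iS_iu(\mathbf n)=G_i\big(D_iu(\mathbf n),\,D_iu(\mathbf n-\mathbf e_i)\big),\qquad G_i(y,y')=\bar\mu_iy-\phi_i(y)+\phi_i(y'),\tag{2}$$
and $G_i$ is non-decreasing in both arguments. The following facts are standard.

**Lemma 1:** For $\beta>0$, $u^\beta$ is the unique subgeometric solution of (1), and the optimizers in (1) form an optimal policy. If all top speeds are finite, $\mathcal T^mu\to u^\beta$ pointwise for every subgeometric $u$. In general, $u^\beta$ is the pointwise limit of the optimal costs with speed sets $A_i\cap[0,J]$ as $J\to\infty$.

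*Proof:* Let $N(t)$ count the arrivals. Under any policy, both the population at time $t$ and the number of transitions up to $t$ are at most $|\mathbf n|+2N(t)$. Hence Dynkin's formula applies to every subgeometric $u$, and its discounted terminal term tends to zero. The usual verification argument then shows that a subgeometric solution of (1) equals $u^\beta$ and that its optimizers are optimal.

With finite top speeds and $1<\rho<1+\beta/\tau$, the map $\mathcal T$ is a contraction of modulus $\tau\rho/(\beta+\tau)$ in the norm $\sup_{\mathbf n}|u(\mathbf n)|\rho^{-|\mathbf n|}$. These spaces are nested, so the fixed point does not depend on $\rho$ and is subgeometric.

Finally, the costs with truncated speed sets are non-negative and decrease in $J$, and the truncated conjugates converge to $\phi_i$ locally uniformly. The limit is therefore a subgeometric solution of (1). ■

For $\beta>0$ set $v=u^\beta-u^\beta(\mathbf 0)$ and $z=\beta u^\beta(\mathbf 0)\ge0$. For $\beta=0$, the *relative cost function* $v$ means any finite pointwise limit of these functions along a sequence $\beta\downarrow0$, as in [1], [3]. By (1) at $\mathbf n=\mathbf 0$, the numbers $z$ converge along the same sequence. In both cases the *marginal costs* $y_i=D_iv$ satisfy
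$$z+\beta v(\mathbf n)=\sum_i\big[h_i(n_i)-\phi_i(y_i(\mathbf n))\big]+\sum_r\lambda_r\min_j\big[d_{rj}+y_j(\mathbf n+\mathbf e_j)\big],\tag{3}$$
and the optimal speed of server $i$ is $\psi_i(y_i(\mathbf n))$.

### B. An Isolated Server

Fix a server and drop its index. Let $Y^a(k)$ be its marginal cost when it works alone with arrival rate $a\ge0$. Taking differences in (1) shows that $Y^a$ solves
$$\beta Y(k)+\phi(Y(k))-\phi(Y(k-1))=\Delta h(k)+a\,[Y(k+1)-Y(k)],\qquad k\ge1.\tag{4}$$
Summing over $k$ gives
$$\beta\sum_{l\le k}Y(l)+\phi(Y(k))=h(k)+a\,[Y(k+1)-Y(1)].\tag{5}$$
A *supersolution* satisfies (4) with $\ge$ in place of equality. Solutions and supersolutions are always taken to be non-negative and zero at $k=0$. For $a=0$, equation (5) determines $Y^0$ recursively if $\beta>0$. It also does so if $h(1)>0$, because $\phi$ is strictly increasing where it is positive.

**Lemma 2:** Let $\beta>0$, or let $\beta=0$ and $0<a<\bar\mu$. If $Y$ is a subgeometric solution of (4) and $Z$ is a supersolution, then $Y\le Z$. In particular, there is at most one subgeometric solution.

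*Proof:* Put $E=Y-Z$ and $B=\phi(Y)-\phi(Z)$. Suppose that $k_0$ is the first index with $E(k_0)>0$, so that $B(k_0-1)\le0$. Subtracting the two relations and summing from $k_0$ to $k$ gives
$$\beta\sum_{l=k_0}^kE(l)+B(k)+aE(k_0)\le aE(k+1).$$
If $a=0$, this fails at $k=k_0$. If $a>0$, induction gives $E(k)>0$ for all $k\ge k_0$.

When $\beta>0$, the partial sums of $E$ then grow by a factor of at least $1+\beta/a$ at each step. When $\beta=0$, (5) gives $Y(k)\to\infty$. Convexity gives $B(k)\ge E(k)\phi(Y(k))/Y(k)$, and $\phi(Y(k))/Y(k)\to\bar\mu>a$, so $E$ grows geometrically. Both cases contradict $E\le Y$. ■

**Lemma 3:** For $\beta>0$, $Y^a$ is non-decreasing. If $a<\bar\mu$, then as $\beta\downarrow0$ it increases to a non-decreasing subgeometric solution of (4) with $\beta=0$, which we also denote by $Y^a$.

*Proof:* For one server with finite top speed,
$$(\beta+\tau)\,\Delta\mathcal Tu(k)=\Delta h(k)+G(\Delta u(k),\Delta u(k-1))+a\,\Delta u(k+1).$$
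This is non-negative and non-decreasing in $k$ whenever $\Delta u$ is. Lemma 1 gives the first claim.

For the second, choose $m\in(a,\bar\mu)$ and $y_0\ge0$ such that $\phi$ has slope at least $m$ on $[y_0,\infty)$. Define
$$W(k)=\sum_{l\ge0}a^lm^{-l-1}h(k+l)\quad(k\ge0),\qquad Z(k)=y_0+W(k)\quad(k\ge1).\tag{6}$$
Since $mW(k)=h(k)+aW(k+1)$, for $k\ge1$ we have
$$\phi(Z(k))-\phi(Z(k-1))\ge m\,\Delta W(k)=\Delta h(k)+a\,\Delta W(k+1).$$
Thus $Z$ is a subgeometric supersolution for every $\beta$. Also, a solution for one discount rate is a supersolution for every larger rate. By Lemma 2, $Y^a$ increases as $\beta\downarrow0$ and stays below $Z$, so we may pass to the limit in (4). ■

## IV. Structural Properties

We keep the labels of [1]. The properties at server $i$ are the following, for all $\mathbf n$ with $n_i\ge1$ and all $j\ne i$:

- (b)(i) $\;y_i(\mathbf n+\mathbf e_i)-y_i(\mathbf n)\ge0$;
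- (b)(ii) $\;y_i(\mathbf n+\mathbf e_j)-y_i(\mathbf n)\ge0$;
- (c) $\;y_i(\mathbf n+\mathbf e_i)-y_i(\mathbf n+\mathbf e_j)\ge0$.

The first two make the speed of server $i$ non-decreasing in its own queue and in the other queues, respectively. The third says that $v(\mathbf n+\mathbf e_i)-v(\mathbf n+\mathbf e_j)$ is non-decreasing in $n_i$. It gives threshold routing: if server $i$ is an optimal choice for a router in state $\mathbf n+\mathbf e_i$, it is also an optimal choice in state $\mathbf n$.

### A. Marginal Costs

**Theorem 1:** Consider any network and any server $i$. Let $a\ge\Lambda_i$, and assume $a<\bar\mu_i$ if $\beta=0$. Then
$$Y_i^0(n_i)\le y_i(\mathbf n)\le Y_i^a(n_i)\qquad\text{for all }\mathbf n\in\mathcal N.$$

*Proof:* By Lemmas 1 and 3, it suffices to treat $\beta>0$ and finite top speeds. Write $Y=Y_i^a$, and suppose that $D_iu(\mathbf n)\le Y(n_i)$ for all $\mathbf n$. We show that $\mathcal Tu$ has the same property. Fix $\mathbf n$ with $n_i=k\ge1$.

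A difference of two minima over the same set lies between the smallest and the largest termwise difference. For $l\ne i$ this gives $D_iS_lu(\mathbf n)\le\bar\mu_lY(k)$. Since $Y$ is non-decreasing, it also gives $D_iR_ru(\mathbf n)\le Y(k+1)$ if $d_{ri}<\infty$, and $D_iR_ru(\mathbf n)\le Y(k)$ otherwise. By (2), $D_iS_iu(\mathbf n)\le G_i(Y(k),Y(k-1))$. Adding these bounds and using (4),
$$
\begin{aligned}
(\beta+\tau)D_i\mathcal Tu(\mathbf n)&\le\Delta h_i(k)+\tau Y(k)-\phi_i(Y(k))+\phi_i(Y(k-1))+a\,[Y(k+1)-Y(k)]\\
&=(\beta+\tau)Y(k).
\end{aligned}
$$
Starting value iteration from $u(\mathbf n)=\sum_{l\le n_i}Y(l)$ proves the upper bound.

For the lower bound, take $Y=Y_i^0$ and suppose that $D_iu(\mathbf n)\ge Y(n_i)$ for all $\mathbf n$. The service estimates reverse, and $D_iR_ru(\mathbf n)\ge Y(k)$ for every $r$. Equation (4) with $a=0$ gives $D_i\mathcal Tu(\mathbf n)\ge Y(k)$, and we conclude in the same way. ■

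In particular, $y_i\ge0$ and $v\ge0$. If $\Lambda_i<\bar\mu_i$ for all $i$, the bounds are uniform in $\beta$, so a relative cost function exists.

### B. Tightness

For the rest of this section, fix a server $(A,c,h)$, a rate $\lambda>0$, a discount rate $\beta\ge0$ and an integer $M\ge3$. If $\beta=0$, assume that $\bar\mu>\lambda$ and $h(1)>0$. A *host network* is a network of $M$ servers with total arrival rate $\lambda$ in which this server is server 1. We write $(k,n_2,n_3)$ for a state in which all further queues are empty.

**Theorem 2:** For all integers $K\ge0$ and $N\ge1$ and every $\varepsilon>0$, there is a host network in which the following hold for $1\le k\le N$, each with error less than $\varepsilon$:
$$y_1(k,0,0)\approx Y^0(k),\qquad y_1(k,0,1)\approx Y^\lambda(k),\qquad y_1(k,1,1)\approx\begin{cases}Y^\lambda(k),&k\le K,\\ Y^0(k),&k>K.\end{cases}$$
All its arrival rates are positive. Its routing costs are finite and satisfy the strict triangle inequality, and its other servers have finitely many speeds. If $\beta=0$, the estimates hold for every relative cost function.

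The idea is as follows. Server 2 is fast and normally absorbs the traffic of router 1. While server 3 is occupied, server 2 is kept free for the rare demands of router 3, and server 1 receives nearly all the traffic. When both are occupied, the controller can either pay to clear server 3 at once or wait for server 2 to finish. It pays when queue 1 is long. One more demand at server 1 can therefore switch off that server's future arrivals.

*Proof:* Fix $\delta>0$ and $\theta\in\mathbb R$, and let $L$ be large. Define the network as follows.

- Server 2 has $A_2=\{0,L^2\}$, $c_2=0$ and $h_2(k)=L^7(k-1)^+$. Servers $4,\dots,M$ are copies of it.
- Server 3 has $A_3=\{0,\delta,L^3\}$, $c_3(\delta)=0$, $c_3(L^3)=L^3(L+\theta)$ and $h_3(k)=L^9(k-1)^+$.
- The arrival rates are $\lambda_3=L^{-2}$ and $\lambda_r=L^{-7}$ for $r\notin\{1,3\}$. Router 1 receives the rest of $\lambda$.
- The routing costs are $d_{12}=d_{32}=1/L$, and $d_{ij}=L^6$ for all other $i\ne j$.

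The two cheap links cannot be used consecutively, so the triangle inequality is strict. If $\beta=0$, all top speeds exceed $\lambda$, so relative cost functions exist, and we pick any one for each $L$. For $y\ge0$,
$$\phi_2(y)=L^2y,\qquad\phi_3(y)=\max\{\delta y,\;L^3(y-L-\theta)\}.$$
All asymptotics below are for $L\to\infty$ with $k,\delta,\theta$ fixed.

*Step 1: the equations.* For server 2 and $a=\lambda$, direct substitution shows that $Z(k)=L^7(k-1+\lambda/L^2)/(L^2-\lambda)$ is a supersolution. From (5) we get $Y_2^0(2)=L^7/(\beta+L^2)$ and $Y_3^0(2)\ge L^9/(\beta+L^3)$. Theorem 1 therefore gives
$$y_2(\mathbf n)=L^5+O(L^3)\ \text{ if }n_2=2,\qquad y_3(\mathbf n)\ge L^6/2\ \text{ if }n_3=2.\tag{7}$$

For $s\in\{0,1\}^2$, write $v_s(k)=v(k,s)$. In (3) at $\mathbf n=(k,s)$, let $Q_s\ge0$ be the minimum that belongs to router 3. Let $F_s$ collect the terms of server 1 and of all the other routers.

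Theorem 1 gives $Y^0\le\Delta v_s\le Y^\lambda$. Hence each router $r\notin\{1,3\}$ contributes at most $L^{-7}(L^6+Y^\lambda(k+1))=o(1)$, and router 1 does not use a link of cost $L^6$. It follows that
$$F_s=h(k)-\phi(\Delta v_s(k))+\lambda\min\{\Delta v_s(k+1),\,y_2(\mathbf n+\mathbf e_2)\}+o(1)=O(1).\tag{8}$$
By (7), $Q_{11}=L^5+O(L^3)$. Considering one option of router 3 in each of the other states gives
$$Q_{00}\le v_{01}-v_{00},\qquad Q_{10}\le v_{11}-v_{10},\qquad Q_{01}\le1/L+v_{11}-v_{01}.$$
With the argument $k$ suppressed, (3) becomes
$$z+\beta v_{00}=F_{00}+L^{-2}Q_{00},\tag{9}$$
$$z+\beta v_{10}+L^2(v_{10}-v_{00})=F_{10}+L^{-2}Q_{10},\tag{10}$$
$$z+\beta v_{01}+\phi_3(v_{01}-v_{00})=F_{01}+L^{-2}Q_{01},\tag{11}$$
$$z+\beta v_{11}+L^2(v_{11}-v_{01})+\phi_3(v_{11}-v_{10})=L^3+O(L).\tag{12}$$
Every term on the left of (9)–(12) is non-negative.

*Step 2: the states $(k,0,0)$.* From (12), $v_{11}-v_{01}\le L+o(1)$, so $Q_{01}=O(L)$. Then (11) and $\phi_3(y)\ge\delta y$ give $z=O(1)$ and $v_{01}-v_{00}=O(1)$. Since $v_{00}(0)=0$, Theorem 1 gives $v_{00}=O(1)$. Hence $v_{01}=O(1)$, $v_{11}=O(L)$, and $Q_{00},Q_{10}=O(L)$.

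Now (10) gives $v_{10}-v_{00}=o(1)$, so for $s=00$ the minimum in (8) is $o(1)$. Equation (9) at $k=0$ yields $z=o(1)$. For general $k$ it yields
$$\beta v_{00}(k)+\phi(\Delta v_{00}(k))=h(k)+o(1).$$
Every subsequential limit of $\Delta v_{00}$ thus solves (5) with $a=0$. Hence both $v_{00}(k)$ and $v_{10}(k)$ converge to $V(k)=\sum_{l\le k}Y^0(l)$.

*Step 3: the states $(k,1,1)$.* For $0\le y=O(L)$ we have $\phi_3(y)=L^3(y-L-\theta)^++O(L)$. Put $\xi=v_{11}-L$ and divide (12) by $L^2$ to get
$$(\xi-v_{01})+L\,(\xi-v_{10}-\theta)^+=o(1).$$
In particular, $\xi\le v_{01}+o(1)$. If $\xi\le v_{10}+\theta$, then $\xi=v_{01}+o(1)$. Otherwise $(1+L)(\xi-v_{10}-\theta)=O(1)$, so $\xi=v_{10}+\theta+o(1)$. In both cases
$$v_{11}=L+\min\{v_{01},\,V+\theta\}+o(1).\tag{13}$$

*Step 4: the states $(k,0,1)$.* By (13), $v_{11}-v_{01}\to\infty$. For large $L$ and $s=01$, the minimum in (8) is therefore $\Delta v_{01}(k+1)$. Also $\phi_3(v_{01}-v_{00})=\delta(v_{01}-v_{00})$, because the argument is bounded. By (11), every pointwise subsequential limit $P$ of $v_{01}$ satisfies
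$$(\beta+\delta)P(k)=h(k)+\delta V(k)-\phi(\Delta P(k))+\lambda\,\Delta P(k+1),\qquad k\ge0,\tag{14}$$
and $Y^0\le\Delta P\le Y^\lambda$. This is equation (1) for a single server with discount rate $\beta+\delta$ and holding cost $h+\delta V$. By Lemma 1, $P$ is its unique subgeometric solution $P_\delta$. Thus $v_{01}\to P_\delta$, and $P_\delta$ does not depend on $\theta$.

*Step 5: the choice of parameters.* Taking differences in (14) shows that $\Delta P_\delta$ satisfies (4) with $a=\lambda$ and an extra term $\delta(\Delta P_\delta-Y^0)$ on the left. As $\delta\downarrow0$, every subsequential limit of $\Delta P_\delta$ solves (4) and lies between $Y^0$ and $Y^\lambda$. Lemma 2 gives $\Delta P_\delta\to Y^\lambda$.

Choose $\delta$ so that $|\Delta P_\delta(k)-Y^\lambda(k)|<\varepsilon/2$ for $k\le N$, and put $\theta=P_\delta(K)-V(K)$. Since $P_\delta-V$ is non-decreasing, $\min\{P_\delta,V+\theta\}$ equals $P_\delta$ for $k\le K$ and equals $V+\theta$ for $k\ge K$. Steps 2–4 now give the three estimates for all large $L$. ■

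### C. Monotonicity

We say that a server *interlaces at rate $\lambda$* if
$$Y^\lambda(k)\le Y^0(k+1)\tag{15}$$
for all $k\ge1$. In words, one more waiting demand raises the marginal cost at least as much as the whole arrival stream does.

**Theorem 3:** Let $M\ge3$, $\lambda>0$ and $k\ge1$. If $\beta=0$, assume that $\bar\mu>\lambda$ and $h(1)>0$. Taking infima over all host networks, all states with $n_1=k$ and all $j\ne1$, we have
$$
\begin{aligned}
\inf\,[\,y_1(\mathbf n+\mathbf e_1)-y_1(\mathbf n)\,]&=Y^0(k+1)-Y^\lambda(k),\\
\inf\,[\,y_1(\mathbf n+\mathbf e_j)-y_1(\mathbf n)\,]&=Y^0(k)-Y^\lambda(k),\\
\inf\,[\,y_1(\mathbf n+\mathbf e_1)-y_1(\mathbf n+\mathbf e_j)\,]&=Y^0(k+1)-Y^\lambda(k).
\end{aligned}
$$
Consequently, the following are equivalent:

1) Property (b)(i) holds at server 1 in every host network.
2) Property (c) holds at server 1 in every host network.
3) The server interlaces at rate $\lambda$.

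Property (b)(ii) fails in some host network unless $\phi(Y^0(k))=0$ for all $k$, that is, unless it is optimal for the isolated server never to work.

*Proof:* Theorem 1 shows that each infimum is at least the stated value. For the reverse inequalities, apply Theorem 2 with $N=k+1$ and let $\varepsilon\downarrow0$. For the first line use $\mathbf n=(k,1,1)$ and $K=k$. For the second use $\mathbf n=(k,0,1)$, $j=2$ and $K=k-1$. For the third use $\mathbf n=(k,0,0)$ and $j=3$. The equivalence follows.

If (b)(ii) holds in every host network, then $Y^\lambda=Y^0$. Comparing the two instances of (4) shows that $Y^0$ is constant on $k\ge1$. Equation (4) at $k=1,2$ then gives $\Delta h(2)=\Delta h(1)-\phi(Y^0(1))$. Convexity of $h$ forces $\phi(Y^0(1))=0$. ■

We next translate these inequalities into statements about the policy.

**Corollary 1:** In any network in which every server $i$ interlaces at rate $\Lambda_i$ (with $\Lambda_i<\bar\mu_i$ if $\beta=0$), each speed is non-decreasing in its own queue and routing is of threshold type. Conversely, the following hold under the assumptions of Theorem 3.

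1) If $\psi$ is continuous, the supremum over host networks of the decrease in the speed of server 1 when $n_1$ rises from $k$ to $k+1$ is $\psi(Y^\lambda(k))-\psi(Y^0(k+1))$.
2) If (15) fails for some $k$ and $M\ge4$, then in some host network the optimal routing to server 1 is not of threshold type.

*Proof:* The first statement follows from Theorem 1, and part 1) follows from Theorems 1 and 2.

For part 2), choose $\omega$ with $Y^0(k+1)<\omega<Y^\lambda(k)$. In the network of Theorem 2 with $K=k$, change server 4 to $A_4=\{0,L\}$, $c_4=0$, $h_4(l)=\omega Ll$, and set $d_{41}=d_{42}=1/L$. The triangle inequality remains strict. The proof of Theorem 2 is unchanged, because server 4 is empty in the states considered there and router 4 still contributes $o(1)$.

Theorem 1 and the supersolution $Z(l)=\omega Ll/(L-\lambda)$ give $\omega L/(\beta+L)\le y_4\le\omega L/(L-\lambda)$ when $n_4=1$. Take $\varepsilon$ small and $L$ large. By (7), router 4 then strictly prefers its own server in state $(k-1,1,1)$, and strictly prefers server 1 in state $(k,1,1)$. ■

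## V. Explicit Criteria

Interlacing can often be decided from $Y^0$ alone.

**Lemma 4:** Let $\lambda>0$, with $\lambda<\bar\mu$ if $\beta=0$. A sufficient condition for interlacing is
$$\lambda\,[Y^0(k+2)-Y^0(k+1)]\le\Delta h(k+1)-\Delta h(k)\quad\text{for all }k\ge1.\tag{16}$$
A necessary condition is
$$\lambda\,[Y^0(k+1)-Y^\lambda(1)]\le\Delta h(k+1)\quad\text{for all }k\ge1.\tag{17}$$

*Proof:* Put $Z(k)=Y^0(k+1)$ for $k\ge1$. For this sequence the left side of (4) is at least $\Delta h(k+1)$. Under (16), $Z$ is thus a supersolution with $a=\lambda$, and Lemma 2 gives (15).

Under (15), the left side of (5) for $Y^\lambda$ at $k$ is at most the left side for $Y^0$ at $k+1$, which equals $h(k+1)$. Since $Y^\lambda\ge Y^0$, this gives (17). ■

**Theorem 4:** Let $\kappa,\lambda>0$.

1) Let $\beta>0$ and $h(k)=\kappa k^2$, with any effort cost. The server interlaces if $\lambda\le\beta$. If $\bar\mu<\infty$, this condition is also necessary.
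2) Let $\beta=0$, $h(k)=\kappa k^2$ and $c(x)=x^2/2$ on $[0,\infty)$. The server interlaces if and only if $\lambda\le\sqrt{2\kappa}$.
3) Let $\beta=0$, $h(k)=\kappa k^\gamma$ and $c(x)=x^\alpha/\alpha$ on $[0,\infty)$, where $\gamma\ge1$ and $\alpha>1$. If $\gamma\ge\alpha$, the server interlaces for all small $\lambda$. If $\gamma>\alpha$, then for every $\lambda$, (15) holds for all large $k$. If $\gamma<\alpha$, then for every $\lambda$, (15) fails for all large $k$, and the worst decrease in speed in Corollary 1 tends to $\lambda/(\alpha-1)$ as $k\to\infty$.
4) Let $\beta>0$, $h(k)=\kappa k$ and $\phi(\kappa/\beta)>0$. Then for every $\lambda$, (15) fails for all large $k$.

*Proof:* 1) Put $H=\Delta Y^0$. Then $H(1)\le\kappa/\beta$, and (4) gives
$$\beta H(k+1)+\big[\phi(Y^0(k+1))-2\phi(Y^0(k))+\phi(Y^0(k-1))\big]=2\kappa .$$
If $H(k+1)>H(k)$, the bracket is non-negative because $\phi$ is convex and non-decreasing. By induction, $H\le2\kappa/\beta$, so (16) holds for $\lambda\le\beta$. If $\bar\mu<\infty$, then (4) gives $\beta Y^0(k)\ge\Delta h(k)-2\kappa\bar\mu/\beta$. Letting $k\to\infty$ in (17) forces $\lambda\le\beta$.

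2) Here $Y^0(k)=\sqrt{2\kappa}\,k$. Condition (16) reads $\lambda\le\sqrt{2\kappa}$, and (17) forces the same bound as $k\to\infty$.

3) Let $p=\alpha/(\alpha-1)$ and $s_a=\psi(Y^a)$. Then $Y^a=s_a^{\alpha-1}$, $\phi(Y^a)=s_a^\alpha/p$ and $s_0(k)=(p\kappa k^\gamma)^{1/\alpha}$. For $\gamma\ge\alpha$, the left side of (16) has order $\lambda k^{\gamma-\gamma/\alpha-1}$, and the right side is positive and has order $k^{\gamma-2}$. So (16) holds for small $\lambda$.

For any $\lambda$, (5) gives
$$s_\lambda(k)^\alpha-s_0(k)^\alpha=p\lambda\,[Y^\lambda(k+1)-Y^\lambda(1)].$$
By (6), $Y^\lambda(k)=O(k^\gamma)$. The display improves this to $Y^\lambda(k)=O(k^{\gamma/p})=o(k^\gamma)$, and then shows that $s_\lambda(k)\sim s_0(k)$. Its right side is therefore asymptotic to $p\lambda s_0(k)^{\alpha-1}$. By the mean value theorem,
$$s_\lambda(k)-s_0(k)\to\frac{p\lambda}{\alpha}=\frac{\lambda}{\alpha-1}.$$
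The remaining claims follow, since $s_0(k+1)-s_0(k)$ tends to $\infty$ if $\gamma>\alpha$ and to $0$ if $\gamma<\alpha$.

4) The sequence equal to $\kappa/\beta$ for $k\ge1$ is a supersolution. Hence $E_a=\kappa/\beta-Y^a$ is non-negative and non-increasing. Equation (4) becomes
$$\beta E_a(k)+a\,[E_a(k)-E_a(k+1)]=\phi(Y^a(k))-\phi(Y^a(k-1)),$$
which shows that $E_a(k)\to0$. Let $m>0$ be the left derivative of $\phi$ at $\kappa/\beta$, and put $q=m/(\beta+m)$. The right side is at most $m[E_a(k-1)-E_a(k)]$, so $E_a(k)\le qE_a(k-1)$ for all $k\ge1$. Substituting $E_\lambda(k+1)\le qE_\lambda(k)$ on the left gives
$$E_\lambda(k)\le q'E_\lambda(k-1),\qquad q'=\frac{m}{\beta+m+\lambda(1-q)}<q.$$
For $a=0$, the equation shows by induction that $E_0(k)>0$, since $\phi(y)<\phi(\kappa/\beta)$ for $y<\kappa/\beta$. The slope of $\phi$ on $[Y^0(k-1),Y^0(k)]$ tends to $m$, so $E_0(k)/E_0(k-1)\to q$. Hence $E_\lambda(k)<E_0(k+1)$ for all large $k$. ■

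## VI. Example with Linear Holding Cost and Quadratic Effort Cost

We now take $\beta=0$, $h(k)=k$ and $c(x)=x^2/2$ on $[0,\infty)$. These are the costs of [1, Section VI] without the speed cap. Speed equals marginal cost, and $Y^0(k)=\sigma_k$, where $\sigma_k=\sqrt{2k}$. Since $\sigma_k$ is concave in $k$, the sequence $Z(k)=\sigma_k+\lambda$ is a supersolution. In every network, the optimal speed of such a server therefore satisfies
$$\sqrt{2n_i}\le y_i(\mathbf n)\le\sqrt{2n_i}+\lambda.\tag{18}$$

By Theorem 4, this server does not interlace at any positive rate. Properties (b)(i) and (c) thus fail for it in some three-server network, however small $\lambda$ is. In light traffic, the failure disappears when all servers are of this type.

**Theorem 5:** Let $\beta=0$ and $M\ge3$, and let every server have $h_i(k)=k$ and $c_i(x)=x^2/2$ on $[0,\infty)$. If $\lambda\le1/(10(M+1))$, then (b)(i) and (c) hold at every server, for all routing costs and every division of $\lambda$ among the routers.

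*Proof:* Put $w_l(\mathbf n)=y_l(\mathbf n)-\sigma_{n_l}$, which lies in $[0,\lambda]$ by (18). Let $R(\mathbf n)$ be the routing sum in (3). Then (3) reads
$$\sum_l\sigma_{n_l}w_l=R-z-\tfrac12\sum_lw_l^2 .$$
Fix $i$ and let $f=\sigma_{n_i}w_i$. Apply $D_i$, multiply by $\sigma_{n_i}$, and use $D_iw_l=D_lw_i$. This gives
$$\sum_l\sigma_{n_l}D_lf=g,\qquad g=\sigma_{n_i}D_i\Big[R-\tfrac12\sum_lw_l^2\Big],\tag{19}$$
where both sides vanish if $n_i=0$. Define
$$b_N=\lambda+\max\{|D_lf(\mathbf n)|:\ |\mathbf n|\le N,\ 1\le l\le M\}.$$
Since $0\le f\le\lambda\sigma_{n_i}$, we have $b_N=O(\sqrt N)$.

Let $n_i=k\ge1$. For $l\ne i$ we have $\sigma_kD_lw_i=D_lf$. For $l=i$,
$$\sigma_kD_iw_i(\mathbf n)=D_if(\mathbf n)-(\sigma_k-\sigma_{k-1})\,w_i(\mathbf n-\mathbf e_i).$$
The subtracted term is zero for $k=1$ and lies in $[0,\lambda]$ for $k\ge2$. Hence
$$\sigma_{n_i}|D_lw_i(\mathbf n)|\le b_{|\mathbf n|}\quad\text{for all }l.\tag{20}$$

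Comparing the minima in $R$ term by term gives $|D_iR(\mathbf n)|\le\lambda\max_j|D_jy_i(\mathbf n+\mathbf e_j)|$. Also,
$$0.8<2\sqrt2-2\le\sigma_k(\sigma_{k+1}-\sigma_k)\le1 .$$
For $|\mathbf n|\le N$, (20) now yields $\sigma_k|D_iR|\le\lambda(1+b_{N+1})$ and $\sigma_k|D_i(w_l^2/2)|\le\lambda b_N$. Therefore
$$|g(\mathbf n)|\le\lambda+(M+1)\lambda\,b_{N+1}\le\lambda+0.1\,b_{N+1}.$$
Lemma 5 of the appendix, applied to (19), gives $b_N\le6.2\lambda+0.52\,b_{N+1}$. Iterating, and using $b_N=O(\sqrt N)$ and $\lambda\le1/40$, we obtain $b_N\le13\lambda\le0.325$ for all $N$.

By (20), for $j\ne i$,
$$\sigma_k\,[y_i(\mathbf n+\mathbf e_i)-y_i(\mathbf n)]\ge0.8-0.325,\qquad\sigma_k\,|y_i(\mathbf n+\mathbf e_j)-y_i(\mathbf n)|\le0.325 .$$
These inequalities imply (b)(i) and (c). ■

## VII. Conclusion

For every $M\ge3$ we have found the exact worst case of the three inequalities of [1, Theorem 4], over all networks with a given total arrival rate that contain a given server. Convexity in the server's own queue and the threshold inequality hold in all of them precisely when two single-queue sequences interlace. Supermodularity can fail for every server that is worth running.

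Some questions remain. The networks that approach the bounds have very unequal servers, and Theorem 5 shows that more can be true when the servers are alike. We do not know whether that theorem holds at all loads, or even up to a load that is independent of $M$. It would also be useful to test the bounds of Theorem 1 as constraints in approximate dynamic programming, since they require only two single-queue computations per server.

## References

[1] C. Lim and A. Tang, "Dynamic speed scaling and load balancing of interconnected queues," in *Proc. Information Theory and Applications Workshop*, 2011.

[2] B. Hajek, "Optimal control of two interacting service stations," *IEEE Trans. Automat. Control*, vol. 29, pp. 491–499, 1984.

[3] R. R. Weber and S. Stidham Jr., "Optimal control of service rates in networks of queues," *Adv. Appl. Prob.*, vol. 19, pp. 202–218, 1987.

[4] G. Koole, "Monotonicity in Markov reward and decision chains: Theory and applications," *Foundations and Trends in Stochastic Systems*, vol. 1, no. 1, pp. 1–76, 2006.

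[5] J. M. George and J. M. Harrison, "Dynamic control of a queue with adjustable service rate," *Oper. Res.*, vol. 49, no. 5, pp. 720–731, 2001.

[6] A. Wierman, L. Andrew, and A. Tang, "Power-aware speed scaling in processor sharing systems," in *Proc. IEEE INFOCOM*, pp. 2007–2015, 2009.

[7] R. Kumar, M. E. Lewis, and H. Topaloglu, "Dynamic service rate control for a single server queue with Markov modulated arrivals," arXiv:1307.2601, 2013.

[8] R. Menich and R. F. Serfozo, "Optimality of routing and servicing in dependent parallel processing systems," *Queueing Systems*, vol. 9, pp. 403–418, 1991.

[9] R. Shone, V. A. Knight, P. R. Harper, J. E. Williams, and J. Minty, "Containment of socially optimal policies in multiple-facility Markovian queueing systems," *J. Oper. Res. Soc.*, vol. 67, 2016.

[10] W. Wang, T. Ameen, Y. Chen, Y. Hong, J. Nichols, and M. Zurek, "Optimality of a threshold policy for a queueing system with one fast server and two identical slow servers," arXiv:2607.22580, 2026.

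[11] Y. Khanna, "Stochastic network speed scaling with competitive ratios independent of the network," arXiv:2610.03848, 2026.

[12] A. Saumard and J. A. Wellner, "Log-concavity and strong log-concavity: A review," *Statistics Surveys*, vol. 8, pp. 45–114, 2014.

[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.

## VIII. Appendix

### A. A Smoothing Estimate

We use two known facts about probability densities on the line. A convolution of log-concave densities is log-concave, and hence unimodal [12]. A log-concave density with standard deviation $s$ is bounded by $1/s$ [13, Lemma 5.5].

**Lemma 5:** Let $\sigma_k=\sqrt{2k}$, and suppose that $\sum_l\sigma_{n_l}D_lf=g$ on $\mathcal N$. Then for all $j$ and $\mathbf n$,
$$|D_jf(\mathbf n)|\le5.2\max_{\mathbf m\le\mathbf n}|g(\mathbf m)|.$$

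*Proof:* Let $X_t$ consist of $M$ independent pure death chains, each moving from $k$ to $k-1$ at rate $\sigma_k$. Let $p_t(k,l)$ be the transition function of one chain. The process is absorbed at $\mathbf 0$ in finite mean time and $g(\mathbf 0)=0$, so
$$f(\mathbf n)=f(\mathbf 0)+\int_0^\infty\mathbb E_{\mathbf n}\,g(X_t)\,dt .$$
By independence, it suffices to show for $k\ge1$ that
$$I_k=\int_0^\infty\sum_{l=0}^k|p_t(k,l)-p_t(k-1,l)|\,dt\le5.2 .$$
The backward equation is $\partial_tp_t(k,l)=\sigma_k[p_t(k-1,l)-p_t(k,l)]$. Hence $\sigma_kI_k$ is the sum over $l$ of the total variations of the functions $t\mapsto p_t(k,l)$.

For $l=0$ the variation is 1. For $1\le l\le k$, the function $t\mapsto\sigma_lp_t(k,l)$ is the density of a sum of independent exponential variables with rates $\sigma_l,\dots,\sigma_k$. This density is log-concave, and its variance is at least $(k-l+1)/\sigma_k^2$. The variation of $p_t(k,l)$ is at most twice its maximum, and so at most $2\sigma_k/(\sigma_l\sqrt{k-l+1})$. Therefore
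$$I_k\le\frac1{\sigma_k}+\sqrt2\sum_{l=1}^k\frac1{\sqrt{l(k+1-l)}}\le\frac1{\sqrt2}+\sqrt2\,\pi<5.2 .$$
Here the sum is at most $\int_0^{k+1}(x(k+1-x))^{-1/2}dx=\pi$, because the integrand is convex. ■
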